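# The Sharp Hidden Projection Threshold of Randomized Paley Designs and an Oracle Property Under Strong Heredity

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how large an interaction model a randomized Plackett–Burman design of Paley type can support. Such a design screens $n-1$ factors in $n$ runs. Fix a strongly hereditary model of bounded order on at most $n^{1-c}$ factors, where $c>0$, and assign the factors to columns at random. If the model has $m\le n-n^{1-\eta}$ terms, for a small constant $\eta>0$, we prove that it is estimable with probability tending to 1. For two-factor models, each main effect and interaction is estimated with variance $(1+o(1))\sigma^2/(n-m)$. In particular, almost all projections onto $(1-\varepsilon)\sqrt{2n}$ factors support all two-factor interactions. This threshold is best possible, while saturated regular designs stop at order $n^{1/4}$. When $m/n$ has a limit in $(0,1)$ and each factor appears in $o(n)$ terms, no two-level design with many more columns than active factors has a larger limiting average $D$-efficiency. Finally, under Gaussian errors and minimum signal conditions, a two-stage procedure has the oracle property for two-factor models with up to $(1-\varepsilon)\sqrt{2n}$ active factors.

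KEY WORDS: Complex aliasing; Estimation capacity; Heredity structure; Plackett–Burman design.

## 1. INTRODUCTION

Consider a screening experiment with $n$ runs and $p$ factors $x_1,\ldots,x_p\in\{-1,1\}$, and the model

$$y=\beta_0+\sum_j\beta_jx_j+\sum_{j<j'}\alpha_{jj'}x_jx_{j'}+\epsilon. \tag{1}$$

The designs of Plackett and Burman (1946) allow $p=n-1$, so (1) has about $n^2/2$ candidate terms. Hamada and Wu (1992) observed that interactions can nevertheless be found from such data if the search is guided by heredity. Under *strong heredity*, $\alpha_{jj'}\ne0$ implies $\beta_j\beta_{j'}\ne0$.

Two questions arise. How large a hereditary model can the experiment estimate? Can that model be found from the same data?

Choi, Li, and Zhu (2010) built strong heredity into a penalized estimator, SHIM, and proposed it for designed experiments. Their oracle property requires $q^5/n\to0$, where $q=p(p+1)/2$, whereas their designed experiment has $q>n$. Later theory allows $q>n$ by assuming restricted or sparse eigenvalue conditions (She, Wang, and Jiang 2018; Ye and Yang 2019). For a given screening design, however, the difficulty is to show that the relevant information matrix is invertible at all.

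In the design literature, this invertibility is the *hidden projection property* of Wang and Wu (1995). Cheng (1995, 1998) proved it for projections of certain orthogonal arrays onto four and five factors. Bulutoglu and Cheng (2003) and Chen, Shi, and Tang (2023) treated the designs of Paley (1933). Loeppky, Sitter, and Tang (2007) and Li and Aggarwal (2008) computed the proportion of estimable projections for small run sizes; see Xu, Phoa, and Wong (2009) for a survey. For Paley designs, Weil's bound and diagonal dominance handle all projections onto $k$ factors when $k$ is a small multiple of $n^{1/4}$. We know of no earlier result beyond that order, even for most projections. Counting parameters would permit $k\approx\sqrt{2n}$.

Related results are available when there is much more randomness. Designs with independent random runs are covered by Abbe, Shpilka, and Wigderson (2015), Bryson, Vershynin, and Zhao (2021), and Luh (2026). Uniformly sampled columns of a fixed dictionary are studied by Tropp (2008), Haikin, Zamir, and Gavish (2017), and Magsino, Mixon, and Parshall (2021). In a projection, by contrast, the runs are fixed, and nearly $n$ columns are determined by only $\sqrt{2n}$ random choices.

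We show that Paley designs asymptotically attain the counting bound for almost all projections. More generally, random assignment makes any fixed hereditary model of bounded order on at most $n^{1-c}$ factors estimable almost up to saturation, with high probability. We also obtain the variances, a matching efficiency bound for competing designs, and an oracle property under minimum signal conditions.

Section 2 describes the model, the design, and a selection algorithm. Section 3 states the theorems, Section 4 gives two comparisons, and Section 5 concludes. The theorems are proved in the Supplemental Materials at the end of the paper.

## 2. HEREDITARY MODELS IN RANDOMIZED DESIGNS

### 2.1 Model

Write $[k]=\{1,\ldots,k\}$, and identify the term $\prod_{j\in T}x_j$ with the set $T$. A *hereditary model of order $r$ on $k$ factors* is a family $\mathcal M$ of subsets of $[k]$, each of size at most $r$, that contains all singletons and is closed under taking subsets. The empty set is the intercept. We write $m=|\mathcal M|$. The *degree* of a factor is the number of terms that contain it. The *full* model of order $r$ contains all sets of size at most $r$.

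### 2.2 Design

Let $h_0=\mathbf 1,h_1,\ldots,h_{n-1}\in\{-1,1\}^n$ be the columns of a Hadamard matrix. The design consists of $h_1,\ldots,h_{n-1}$. Under *random assignment*, factor $j$ receives column $h_{a_j}$, where $a_1,\ldots,a_k$ are drawn uniformly without replacement from $[n-1]$. Let $x_T$ be the entrywise product of the $h_{a_j}$, $j\in T$. For a family $\mathcal F$, let $X_{\mathcal F}$ have columns $x_T$, $T\in\mathcal F$, and put $X=X_{\mathcal M}$. The model is *estimable* if $X$ has rank $m$.

For $I\subseteq[n-1]$, let $J(I)$ be the mean entry of the product of the $h_a$, $a\in I$. Its absolute value is the normalized $J$-characteristic of Deng and Tang (1999). We use two conditions, with a constant $c\in(0,1)$.

**(C1)** *Weak aliasing:* $|J(I)|\le n^{-c}$ whenever $1\le|I|\le2r$.

**(C2)** *Factor sparsity:* $k\le n^{1-c}$.

*Paley Designs.* Let $\mathbb F$ be a field of order $n-1\equiv3\pmod4$, with quadratic character $\chi$. Columns are indexed by $a\in\mathbb F$ and runs by $\mathbb F\cup\{\infty\}$. Column $a$ has entry $\chi(z-a)$ in run $z\ne a$, entry $1$ in run $a$, and entry $-1$ in run $\infty$. The Plackett–Burman designs with 12, 20, and 24 runs are of this type.

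Weil's bound states that $|\sum_z\chi(f(z))|\le(d-1)|\mathbb F|^{1/2}$ for monic squarefree $f$ of degree $d\ge1$ (Lidl and Niederreiter 1997, Theorem 5.41). Allowing for the $|I|+1$ exceptional runs gives

$$|J(I)|\le2|I|/\sqrt n\qquad(I\ne\emptyset). \tag{2}$$

Thus Paley designs satisfy (C1) for every fixed $r$ and $c<1/2$, once $n$ is large.

### 2.3 Algorithm

For selection in model (1), we screen and then project, following the idea of Hamada and Wu (1992) and Cheng and Wu (2001). There are two tuning parameters, $\lambda_\beta$ and $\lambda_\alpha$.

1. *Randomization.* Assign the $p\le n-1$ factors to columns at random. Multiply each column by an independent uniform sign, and run the experiment.
2. *Screening.* Keep factor $j$ if $|x_j^\top y/n|>\lambda_\beta$.
3. *Projection.* Fit the full two-factor model in the retained factors by least squares. Keep the interactions whose estimates exceed $\lambda_\alpha$ in absolute value.
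4. *Refitting.* Fit the intercept and the retained terms by least squares.

If a fit is not unique, use the minimum norm solution. The selected model obeys strong heredity by construction.

## 3. ASYMPTOTIC PROPERTIES

### 3.1 Estimability Almost to Saturation

Our main result is the following.

**Theorem 1 (Estimability).** Fix an integer $r\ge2$, $c\in(0,1)$, and $\nu>0$. There are $\eta>0$ and $n_*$, depending only on $(r,c,\nu)$, with the following property. Let $n\ge n_*$, let the design satisfy (C1), and let $\mathcal M$ be a hereditary model of order $r$ that satisfies (C2) and

$$m\le n-n^{1-\eta}.$$

Then, with probability at least $1-n^{-\nu}$ over the assignment:

(a) $\mathcal M$ is estimable.

(b) $\displaystyle\Big|\frac1m\log\det\frac{X^\top X}{n}-\frac1m\sum_{i=0}^{m-1}\log\Big(1-\frac in\Big)\Big|\le n^{-\eta}$.

(c) For all $T,T'\in\mathcal M$ that each contain a factor of degree at most $n^{1-c}$,

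$$\big|(n-m)\,[(X^\top X)^{-1}]_{TT'}-1\{T=T'\}\big|\le n^{-\eta}.$$

When $r=2$, every degree is at most $k$, so (c) covers every main effect and interaction. With uncorrelated errors of variance $\sigma^2$, each has variance $(1+o(1))\sigma^2/(n-m)$, whatever the pattern of interactions. A design orthogonal for the model would give $\sigma^2/n$. To first order, complex aliasing therefore costs one run per fitted term.

The full model of order $r$ has $m\sim k^r/r!$, which gives the threshold for hidden projection.

**Corollary 1.** Fix $r\ge2$ and $\varepsilon>0$. In the $n$-run Paley design, the proportion of $k$-column projections in which the full model of order $r$ is estimable tends to 1 if $k\le(1-\varepsilon)(r!\,n)^{1/r}$. It equals 0 for large $n$ if $k\ge(1+\varepsilon)(r!\,n)^{1/r}$.

The second statement holds for every design, since then $m>n$.

### 3.2 Optimality Among Two-Level Designs

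*Problem Setup.* For an arbitrary design in $\{-1,1\}^{n\times p}$, assign the $k$ factors at random to distinct columns and define

$$\mathrm{IC}=E\det(X^\top X/n)^{1/m}.$$

This average $D$-efficiency is the *information capacity* used in model-robust design (Li and Nachtsheim 2000), taken here over all placements of $\mathcal M$.

**Theorem 2 (Optimality).** Consider hereditary models of fixed order $r$ with $m/n\to\kappa\in(0,1)$ and maximum degree $o(n)$. For every sequence of $n\times p$ two-level designs with $k/p\to0$,

$$\limsup\mathrm{IC}\le\psi(\kappa):=e^{-1}(1-\kappa)^{-(1-\kappa)/\kappa}.$$

For Hadamard designs under (C1) and (C2), with $c$ fixed, $\mathrm{IC}\to\psi(\kappa)$.

The competing design need not be orthogonal, and it may be tailored to $\mathcal M$. For the full two-factor model, a design optimized for only $\sqrt n\log n$ candidate factors is asymptotically no better than the Paley design, which screens $n-1$.

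### 3.3 Oracle Property When $p\le n-1$

*Problem Setup.* Let (1) hold with strong heredity and independent $N(0,\sigma^2)$ errors, independent of the randomization. Let $k$ be the number of nonzero main effects, and put $m=1+k(k+1)/2$. Let $m_0\le m$ be the number of terms in the true model, counting the intercept. The coefficients may depend on $n$ but not on the randomization.

**Theorem 3 (Oracle property).** There is an absolute constant $\eta>0$ for which the following holds. Apply the algorithm of Section 2.3 with a Paley design. Assume that $m\le n-n^{1-\eta}$, and that the tuning parameters are nonrandom and satisfy

$$\lambda_\beta\ge\frac{2\sigma\sqrt{\log n}+33\|\alpha\|_2\log n}{\sqrt n},\qquad \lambda_\alpha\ge3\sigma\sqrt{\frac{\log n}{n-m}}.$$

Assume that nonzero main effects exceed $2\lambda_\beta$, and nonzero interactions exceed $2\lambda_\alpha$, in absolute value. Then:

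(a) *Sparsity.* For large $n$, with probability at least $1-4/n$, the algorithm selects exactly the true model and returns its least squares estimate.

(b) *Asymptotic normality.* For any vector $\theta$ consisting of a fixed number of the nonzero main effects and interactions,

$$\sqrt{n-m_0}\,(\hat\theta-\theta)/\sigma\to_dN(0,I).$$

For example, $(1-\varepsilon)\sqrt{2n}$ of the $n-1$ factors may be active, with every pair interacting. It then suffices that the interactions be a large constant multiple of $\sigma\sqrt{\log n/n}$ in size, and that the main effects be larger by a factor of order $\log n$.

## 4. COMPARISONS

### 4.1 Regular Designs

Orthogonality alone does not yield Theorem 1.

**Proposition 1.** Fix $r\ge2$. In the saturated regular design with $n=2^d$ runs, the proportion in Corollary 1 tends to 1 if $k/n^{1/(2r)}\to0$, and to 0 if $k/n^{1/(2r)}\to\infty$.

*Proof.* Columns correspond to the nonzero vectors of $\mathbb F_2^d$. The full model is estimable exactly when no nonempty set of at most $2r$ chosen vectors sums to zero. By monotonicity we may assume $k=o(\sqrt n)$. We may then draw the vectors independently from $\mathbb F_2^d$, since they are distinct and nonzero with probability tending to 1. The zero-sum events have probability $1/n$ and are pairwise independent. Their number has mean of order $k^{2r}/n$ and variance at most its mean. Markov's and Chebyshev's inequalities finish the proof. ∎

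### 4.2 Models Without Heredity

The conclusion of Theorem 3 also needs a structural assumption. Take any two-level design with $n$ runs and $n-1$ factors, and fix $b>0$ and $\kappa\in(0,1)$. Choose $\lfloor\kappa n\rfloor$ interactions uniformly among all pairs, with independent uniform signs and size $b\sigma\sqrt{\log n/n}$.

Even with known main effects, the mutual information between this support and $y$ is at most $\frac n2\log(1+b^2\kappa\log n)$. The support has entropy $(1+o(1))\kappa n\log n$. By Fano's inequality, every procedure recovers it with probability tending to 0.

## 5. CONCLUSION

Randomized Paley designs support hereditary models of bounded order almost up to saturation, provided that at most $n^{1-c}$ factors are involved. This gives a large-sample justification for analyzing screening experiments through heredity.

Three limitations remain. The results concern almost all assignments; whether every projection onto a small multiple of $\sqrt n$ factors is estimable is not settled here. The constants are not optimized, so the theorems give no numerical guarantee at small run sizes. Finally, Theorem 3 concerns the two-stage algorithm and makes no claim about the minimizer of the SHIM criterion.

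## SUPPLEMENTAL MATERIALS

The proof of Theorem 1 reveals one factor at a time and regresses out the terms that it completes. The remaining terms form blocks, and we show that their residuals stay nearly orthonormal after rescaling. Tracking a process in this way is in the spirit of Wormald (1995). Lemma 1 uses the method of Ahlswede and Winter (2002), and Lemma 2 is a one-step inequality of Burkholder–Rosenthal type (compare Junge and Xu 2003). The weighted moment bound in Lemma 3 is what handles the dependence between terms.

### Part 1. Preliminaries

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_R$ for the Schatten $R$-norm, and $\circ$ for the entrywise product. Throughout, $n$ is large, $k\le n/2$, and $R\ge4$ is even. Constants $C$ depend only on $R$ and $r$.

For $x\in\{-1,1\}^n$, the vectors $h_a\circ x$ are orthogonal, so

$$\sum_{a=0}^{n-1}(h_a\circ x)(h_a\circ x)^\top=nI. \tag{3}$$

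Given the other assignments, $a_j$ is uniform on $n-k$ values. Hence

$$E[x_Tx_T^\top\mid a_i,\ i\ne j]\preceq2I\qquad(j\in T), \tag{4}$$

and the same holds under coarser conditioning. For $S\succeq0$ and any $V$, Jensen's inequality applied to each eigenvector of $V^\top SV$ gives

$$\operatorname{tr}(V^\top SV)^{R/2}\le\|V\|^{R-2}\operatorname{tr}(V^\top S^{R/2}V). \tag{5}$$

**Lemma 1.** For any family $\mathcal F$ of subsets of $[k]$ of size at most $r$,

$$P\big(\|X_{\mathcal F}\|^2>(\log n)^{3r}(n+|\mathcal F|)\big)\le n^re^{-\log^2n}.$$

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Put $\mathcal F^j=\{T\setminus\{j\}:T\in\mathcal F,\ \max T=j\}$ and $B=(\log n)^{3r-3}(n+|\mathcal F|)$. Define

$$S_j=1\{\|X_{\mathcal F^j}\|^2\le B\}\sum_{T\in\mathcal F,\ \max T=j}x_Tx_T^\top .$$

The indicator depends only on $a_1,\ldots,a_{j-1}$. Since $\operatorname{diag}(h_{a_j})$ is orthogonal, $0\preceq S_j\preceq BI$. By (4),

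$$E[e^{S_j/B}\mid a_1,\ldots,a_{j-1}]\preceq(1+4|\mathcal F^j|/B)I.$$

Iterating the Golden–Thompson inequality $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ gives $E\operatorname{tr}\exp(\sum_jS_j/B)\le ne^4$. Thus $\|\sum_jS_j\|\le B(\log^2n+4)$ except with probability $ne^{-\log^2n}$.

If also every indicator equals 1, then $\|X_{\mathcal F}\|^2\le n+B(\log^2n+4)\le B\log^3n$. The indicators always equal 1 when $r=1$. For $r\ge2$, the total failure probability is at most $(kn^{r-1}+n)e^{-\log^2n}\le n^re^{-\log^2n}$. ∎

**Lemma 2.** For matrices $Y,\Xi$ of the same size,

$$\|Y+\Xi\|_R^R\le\|Y\|_R^R+R\langle Y(Y^\top Y)^{R/2-1},\Xi\rangle+C\Psi_Y(\Xi),$$

where

$$\Psi_Y(\Xi)=\operatorname{tr}[(Y^\top Y)^{R/2-1}\Xi^\top\Xi]+\operatorname{tr}[(YY^\top)^{R/2-1}\Xi\Xi^\top]+\|\Xi\|_R^R.$$

*Proof.* Replacing each matrix by its symmetric dilation, we may assume that both are symmetric. Put $Y_s=Y+s\Xi$ and $g(s)=\operatorname{tr}(Y_s^{R-2}\Xi^2)$. Work in an eigenbasis of $Y_s$, with eigenvalues $\lambda_i$, and let $\mu_{ij}=\max(|\lambda_i|,|\lambda_j|)$. Then

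$$\frac{d^2}{ds^2}\operatorname{tr}Y_s^R\le R^2\sum_{i,j}\mu_{ij}^{R-2}\Xi_{ij}^2\le2R^2g(s),$$

and

$$g'(s)\le R\sum_{i,j}\mu_{ij}^{R-3}|\Xi_{ij}|\,|(\Xi^2)_{ij}|\le R\{g(s)+\operatorname{tr}(Y_s^{R-4}\Xi^4)\}.$$

Applying $x^{R-4}z^4\le x^{R-2}z^2+z^R$ to pairs of eigenvalues of $Y_s$ and $\Xi$ bounds the last trace by $g(s)+\operatorname{tr}\Xi^R$. Gronwall's inequality gives $g(s)\le C\{g(0)+\operatorname{tr}\Xi^R\}$ on $[0,1]$. Taylor's formula completes the proof. ∎

### Part 2. Proof of Theorem 1

*Constants.* Decreasing $c$ strengthens the theorem, so assume $c\le1/(2r)$. Fix an even $R$ with $cR/8\ge2r+\nu+12$. Let $K=K(R,r)$ be the constant in Lemma 3, and set

$$d_*=n^{1-c},\qquad\delta=n^{-c/4},\qquad\eta=\min(c/16,1/K).$$

Then $k/(n-m)\le d_*/(n-m)\le\delta^2$.

*Ordering.* Let $d_t$ be the number of terms whose largest element is $t$. We order the factors so that every $d_t\le d_*$. To do so, note that any $v$ factors contain $m'\le v^r$ nonempty terms. One of these factors therefore lies in at most $rm'/v\le rn^{1-1/r}\le d_*$ of those terms. Place it last and repeat. We may begin by placing any one or two factors of degree at most $d_*$ in the final positions.

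Put $n_t=n-1-d_1-\cdots-d_t$ and $\tau_t=d_t/n_t$. Then $n_t\ge n-m$, $n_{t-1}=(1+\tau_t)n_t$, and $\tau_t\le\delta^2$.

*Blocks.* Let $Q_t$ project onto the orthogonal complement of $\{x_T:T\in\mathcal M,\ T\subseteq[t]\}$. For nonempty $U\subseteq\{t+1,\ldots,k\}$, define

$$\mathcal B_t(U)=\{T\in\mathcal M:T\setminus[t]=U\},\qquad b_t(U)=|\mathcal B_t(U)|\le d_{\max U}\le d_*,$$

$$V_t(U)=n_t^{-1/2}Q_tX_{\mathcal B_t(U)},\qquad Y_t(U,W)=V_t(U)^\top V_t(W)-1\{U=W\}I.$$

A block is empty unless $U\in\mathcal M$, and empty blocks contribute zero below. The matrix $Y_t(U,W)$ depends only on the $a_j$ with $j\in[t]\cup U\cup W$. In arguments we write $t$ for $\{t\}$.

*Good Events.* Let

$$\mathcal F_t=\{T\cup\{j\}:T\subseteq[t-1],\ T\cup\{t\}\in\mathcal M,\ j\in[t-1]\setminus T\}.$$

This family has at most $kd_t$ members, each a subset of $[t-1]$ of size at most $r$. Call time $t\in\{0,\ldots,k-1\}$ *good* if

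(i) $\|Y_t(U,W)\|\le\sqrt\delta$ for all $U,W$ and for every completion of $(a_1,\ldots,a_t)$ to an assignment;

(ii) $\|X_{\mathcal F_{t+1}}\|^2\le(\log n)^{3r}(n+kd_{t+1})$.

Let $G_t$ be the event that times $0,\ldots,t$ are good, and let $G_{-1}$ be the sure event. Then $G_t$ depends only on $a_1,\ldots,a_t$. Put

$$F_t(U,W)=E\big[1_{G_{t-1}}\|Y_t(U,W)\|_R^R\big].$$

Call $(U,W)$ *nested* if one set contains the other, and *crossing* otherwise. Define a weight and a level, both symmetric in $U$ and $W$:

| Pair | Weight $w_t(U,W)$ | Level $\ell(U,W)$ |
|---|---|---|
| Crossing | $b_t(U)b_t(W)/n_t$ | $\lvert U\rvert+\lvert W\rvert$ |
| Nested, $U\supseteq W$ | $b_t(U)$ | $2r+\lvert U\rvert$ |

For nonempty blocks, $w_t$ is nondecreasing in $t$, $1/n\le w_t\le n$, and $\ell\le3r$.

**Lemma 3.** There are $K,L\ge1$, depending only on $R$ and $r$, such that for large $n$ and all $t,U,W$,

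$$F_t(U,W)\le\Phi_t\,L^{-\ell(U,W)}w_t(U,W),\qquad \Phi_t=n^4\delta^R(n/n_t)^K. \tag{6}$$

Lemma 3 is proved in Part 3. We first deduce the theorem.

Since $\eta K\le1$, (6) gives $F_t\le n^6\delta^R$. If (i) fails at time $t$, then for some pair $(U,W)$ the offending values of $(a_j)_{j\in U\cup W}$ have conditional probability at least $n^{-2r}$. There are at most $n^2$ pairs and $n$ times. Considering the first bad time, Markov's inequality and Lemma 1 give

$$P(G_{k-1}^c)\le n^{2r+9}\delta^{R/2}+n^{r+1}e^{-\log^2n}\le n^{-\nu-2}.$$

On $G_{k-1}$, block Gram–Schmidt orthogonalization gives

$$\det(X^\top X/n)=\prod_{t=1}^k(n_{t-1}/n)^{d_t}\det\{I+Y_{t-1}(t,t)\}>0.$$

This proves (a). The determinants on the right contribute at most $2m\sqrt\delta$ in absolute value to the logarithm. Replacing each $n_{t-1}^{d_t}$ by $n_{t-1}(n_{t-1}-1)\cdots(n_t+1)$ changes the logarithm by at most $m\delta^2$ in total. This proves (b).

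For (c), place the one or two specified factors last, and let $t$ be the time just before they are revealed. At most three blocks remain, and they contain $T$ and $T'$. By the Schur complement formula, the corresponding submatrix of $(X^\top X)^{-1}$ is $n_t^{-1}(I+Y)^{-1}$ with $\|Y\|\le3\sqrt\delta$. Also $1\le n_t/(n-m)\le1+2\delta^2$. A union bound over at most $n^2$ orderings proves (c). ∎

### Part 3. Proof of Lemma 3

At time 0, each nonempty block is a single column, and $Q_0$ is the centering matrix. Condition (C1) gives $|Y_0(U,W)|\le\delta$. Hence $F_0\le\delta^R$ and (6) holds.

Now fix $t\ge1$ and nonempty $U,W\in\mathcal M$ contained in $\{t+1,\ldots,k\}$. If the pair is nested, take $U\supseteq W$. Assume (6) at all earlier times. We work on $G_{t-1}$ and abbreviate

$$\bar E[\,\cdot\,]=E[1_{G_{t-1}}\,\cdot\,],\qquad F=F_{t-1}(U,W),\qquad w_t=w_t(U,W),\qquad\ell=\ell(U,W).$$

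Let $E'$ denote expectation over $a_t$, given $a_1,\ldots,a_{t-1}$ and $(a_j)_{j\in U\cup W}$.

**Step 1: The update.** Write $U^+=U\cup\{t\}$ and $W^+=W\cup\{t\}$. At time $t$, the blocks $U$ and $U^+$ merge, and the block $\{t\}$ is regressed out. Put

$$A=[A_0,A_1]=[V_{t-1}(U),V_{t-1}(U^+)],\qquad B=[B_0,B_1]=[V_{t-1}(W),V_{t-1}(W^+)].$$

Let $Z=V_{t-1}(t)$ and $\Pi=Z(Z^\top Z)^{-1}Z^\top$. By (i), for every completion of the assignment,

$$\|A\|^2\le3,\qquad\|B\|^2\le3,\qquad\tfrac12I\preceq Z^\top Z\preceq\tfrac32I.$$

Since $Q_t=Q_{t-1}-\Pi$, we have

$$Y_t(U,W)=(1+\tau_t)(Y+\Xi),\qquad \Xi=N-A^\top\Pi B+\rho\,1\{U=W\}I, \tag{7}$$

where $\rho=d_t/n_{t-1}\le\tau_t$ and

$$Y=\begin{pmatrix}Y_{t-1}(U,W)&0\\0&0\end{pmatrix},\qquad N=\begin{pmatrix}0&Y_{t-1}(U,W^+)\\Y_{t-1}(U^+,W)&Y_{t-1}(U^+,W^+)\end{pmatrix}.$$

The matrices $Y,A_0,B_0$ are fixed under $E'$. We apply Lemma 2 to (7). The quantity $\Psi_Y(\Xi)$ is at most $C$ times the sum of $\Psi_Y$ over the three summands of $\Xi$. We will also use

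$$\delta^i\|Y\|_{R-i}^{R-i}\le\|Y\|_R^R+n\delta^R\qquad(i=1,2), \tag{8}$$

which follows by considering each singular value.

**Step 2: The mean of $\Pi$.** Let $E_0$ denote expectation given $a_1,\ldots,a_{t-1}$ only. To compute $E_0ZZ^\top$, apply (3) to each $x_T$ with $T\subseteq[t-1]$ and $T\cup\{t\}\in\mathcal M$. Then subtract the unavailable columns $a\in\{0,a_1,\ldots,a_{t-1}\}$.

These columns produce the vectors $x_T$, $x_{T\setminus\{j\}}$ for $j\in T$, and $x_{T\cup\{j\}}$ for $j\notin T$. By heredity, $Q_{t-1}$ annihilates the first two kinds. The third kind runs over $\mathcal F_t$, with multiplicity at most $r$. Therefore

$$\|E_0ZZ^\top-\rho Q_{t-1}\|\le\frac{\rho t}{n-t}+\frac{r\|X_{\mathcal F_t}\|^2}{(n-t)n_{t-1}}.$$

Conditioning on at most $2r$ further assignments changes the law of $a_t$ by at most $4r/n$ in total variation. Hence $\|E'\Pi-E_0\Pi\|\le4r/n$.

Put $O=(Z^\top Z)^{-1}-I$ and $\Omega=E_0[ZOZ^\top]$. By (ii),

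$$\|E'\Pi-\rho Q_{t-1}-\Omega\|\le\frac{C(\log n)^{3r}(1+kd_t/n)}{n-m}=:\delta\zeta_t. \tag{9}$$

Since $k/(n-m)\le\delta^2$, we have $\sum_t\zeta_t\le1$ for large $n$.

Let $(o_j,e_j)$ be the eigenpairs of $O$. For a unit eigenvector $v$ of $\Omega$, (4) gives $E_0\|Z^\top v\|^2\le2\tau_t$. Hölder's inequality then yields

$$(v^\top\Omega v)^R\le(2\tau_t)^{R-1}E_0\sum_jo_j^R(e_j^\top Z^\top v)^2.$$

Sum over an eigenbasis of $\Omega$, and use $\|Ze_j\|^2\le3/2$ and $\|O\|_R\le2\|Y_{t-1}(t,t)\|_R$. This gives

$$\bar E\|\Omega\|_R^R\le C\tau_t^{R-1}F_{t-1}(t,t). \tag{10}$$

**Step 3: The linear term.** By (4) and (5), if a matrix $S$ does not depend on $a_j$ for some $j\in U$, then

$$\bar E\|A_0^\top S\|_R^R\le C\,\frac{b_t(U)}{n_t}\,\bar E\|S\|_R^R.$$

The same holds for $B_0$ and $W$. Recall that $\Omega$ depends only on $a_1,\ldots,a_{t-1}$. For a crossing pair, average first over a factor of $U\setminus W$ and then over a factor of $W$. For a nested pair, bound $B_0$ by its operator norm and then average over a factor of $U$. In both cases,

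$$\bar E\|A_0^\top\Omega B_0\|_R^R\le C(w_t/n_t)\,\bar E\|\Omega\|_R^R. \tag{11}$$

Only the upper left block of $E'\Xi$ enters the linear term of Lemma 2. That block equals

$$-\rho\,Y_{t-1}(U,W)-A_0^\top(E'\Pi-\rho Q_{t-1})B_0.$$

The first summand contributes a nonpositive amount. The error in (9) is handled by (8). The contribution of $\Omega$ is at most

$$\|Y\|_R^{R-1}\|A_0^\top\Omega B_0\|_R\le\tau_t\|Y\|_R^R+\tau_t^{1-R}\|A_0^\top\Omega B_0\|_R^R.$$

With (10) and (11), we obtain

$$\bar E\langle Y(Y^\top Y)^{R/2-1},\Xi\rangle\le C\Big\{(\tau_t+\zeta_t)F+\frac{w_t}{n_t}F_{t-1}(t,t)+n\delta^R\Big\}. \tag{12}$$

**Step 4: The remainders.** When $U=W$, the inequality $\rho^2\le\tau_t\delta^2$ and (8) give

$$\bar E\Psi_Y(\rho I)\le C(\tau_tF+n\delta^R). \tag{13}$$

For $N$, put $\omega_t=\{b_{t-1}(U^+)+b_{t-1}(W^+)\}/d_*$. For the fixed pair $(U,W)$, these numbers sum over time to at most 2, because block sizes never exceed $d_*$. The upper left blocks of $N^\top N$ and $NN^\top$ are $B_0^\top A_1A_1^\top B_0$ and $A_0^\top B_1B_1^\top A_0$. By (4) with $j=t$, their $E'$-expectations are at most $C\omega_t\delta^2I$. Hence (8) gives

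$$\bar E\Psi_Y(N)\le C(\omega_tF+n\delta^R+\Lambda), \tag{14}$$

where

$$\Lambda=F_{t-1}(U^+,W)+F_{t-1}(U,W^+)+F_{t-1}(U^+,W^+).$$

For $\Delta=A^\top\Pi B$, put $S=\Pi AA^\top\Pi$, so that $\Delta^\top\Delta=B^\top SB$. Let $(\mu_j,f_j)$ and $(s_i^2,v_i)$ be the eigenpairs of $S$ and $Y^\top Y$ with positive eigenvalues. The $f_j$ lie in the range of $\Pi$. Since $s^{R-2}\mu\le s^R+\mu^{R/2}$,

$$\operatorname{tr}[(Y^\top Y)^{R/2-1}\Delta^\top\Delta]=\sum_{i,j}s_i^{R-2}\mu_j(f_j^\top Bv_i)^2\le\sum_is_i^R\|\Pi Bv_i\|^2+\operatorname{tr}(B^\top S^{R/2}B).$$

Each $Bv_i$ involves only $B_0$, and so is fixed under $E'$. Also $E'\Pi\preceq2E'ZZ^\top\preceq4\tau_tI$. The first sum on the right therefore has $\bar E$-expectation at most $C\tau_tF$. By (5), the last trace also bounds $\|\Delta\|_R^R$ up to a constant.

To bound that trace, note that

$$\operatorname{tr}S^{R/2}=\|\Pi A\|_R^R\le C\|Z^\top A\|_R^R,\qquad Z^\top A=[Y_{t-1}(t,U),Y_{t-1}(t,U^+)].$$

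If $W\not\subseteq U$, then $S$ does not depend on $a_j$ for $j\in W\setminus U$, and we average $BB^\top$ using (4). Otherwise we use $\|B\|^2\le3$. Thus $\bar E\operatorname{tr}(B^\top S^{R/2}B)\le C\Theta(U,W)$, where

$$\Theta(U,W)=\{F_{t-1}(U,t)+F_{t-1}(U^+,t)\}\times\begin{cases}b_t(W)/n_t,&W\not\subseteq U,\\1,&W\subseteq U.\end{cases}$$

The term with $\Delta\Delta^\top$ is handled by exchanging $U$ and $W$. Hence

$$\bar E\Psi_Y(\Delta)\le C\{\tau_tF+\Theta(U,W)+\Theta(W,U)\}. \tag{15}$$

**Step 5: Using the induction hypothesis.** We claim that

$$\frac{w_t}{n_t}F_{t-1}(t,t)+\Lambda+\Theta(U,W)+\Theta(W,U)\le C\Phi_t\big\{(\tau_t+\delta^2\omega_t)w_t+L^{-\ell-1}(w_t-w_{t-1})\big\}. \tag{16}$$

The first term is at most $\Phi_t\tau_tw_t$, since $w_{t-1}(t,t)=d_t$. For the others, let $u_0,u_1,z_0,z_1$ be the numbers of columns of $A_0,A_1,B_0,B_1$.

*Crossing pair.* Here $w_t-w_{t-1}\ge(u_1z_0+u_0z_1+u_1z_1)/n_t$. The three pairs in $\Lambda$ are crossing and have level above $\ell$. Their weights sum to at most $w_t-w_{t-1}$. The pair $(U,t)$ is crossing, while $(U^+,t)$ is nested and so has level above $\ell$. Therefore

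$$\Theta(U,W)\le\Phi_t\frac{z_0+z_1}{n_t}(\tau_tu_0+L^{-\ell-1}u_1)\le\Phi_t\{\tau_tw_t+L^{-\ell-1}(w_t-w_{t-1})\}.$$

The same bound holds for $\Theta(W,U)$.

*Nested pair with $U\supsetneq W$.* Here $w_t=u_0+u_1$ and $w_t-w_{t-1}=u_1$. The pairs $(U^+,W)$, $(U^+,W^+)$, and $(U^+,t)$ have weight $u_1$ and level $\ell+1$. The pair $(U,W^+)$ is crossing, with weight $u_0z_1/n_{t-1}\le\delta^2\omega_tw_t$. This bounds $\Lambda$. Moreover,

$$\Theta(U,W)\le\Phi_t(\tau_tu_0+L^{-\ell-1}u_1),\qquad \Theta(W,U)\le\Phi_t\frac{w_t}{n_t}(\tau_tz_0+z_1)\le\Phi_t(\tau_t+\delta^2\omega_t)w_t.$$

*Pair with $U=W$.* All three pairs in $\Lambda$ have weight $u_1=w_t-w_{t-1}$ and level $\ell+1$. Also $\Theta(U,U)\le\Phi_t(\tau_tu_0+L^{-\ell-1}u_1)$.

This proves (16).

**Step 6: Summing over time.** Combine Lemma 2, (7), and (12)–(16). For the fixed pair $(U,W)$, we obtain

$$F_t\le\{1+C_0(\tau_t+\omega_t+\zeta_t)\}F_{t-1}+C_0\Phi_t\big\{(\tau_t+\delta^2\omega_t)w_t+L^{-\ell-1}(w_t-w_{t-1})\big\}+C_0n\delta^R, \tag{17}$$

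where $C_0\ge1$ depends only on $R$ and $r$, and not on $K$ or $L$. The same inequality holds at every earlier step. Set

$$C_1=C_0e^{3C_0},\qquad L=2C_1,\qquad K'=8C_1L^{3r},\qquad K=C_0+K'.$$

The product of the multipliers in (17) over steps $i+1,\ldots,t$ is at most $e^{3C_0}(n_i/n_t)^{C_0}$. Moreover,

$$(n_i/n_t)^{C_0}\Phi_i=\Phi_ty_i,\qquad y_i=(n_t/n_i)^{K'}\le1.$$

For large $n$ we have $K'\tau_i\le1$, so $y_{i-1}=y_i(1+\tau_i)^{-K'}\le y_i(1-K'\tau_i/2)$. Telescoping gives $\sum_{i\le t}\tau_iy_i\le2/K'$.

Now unroll (17), using $F_0\le\delta^R$, the monotonicity of $w_i$, and $w_t\ge1/n$. We obtain

$$F_t\le C_1\Phi_tw_t\Big(\frac2{K'}+2\delta^2+L^{-\ell-1}+\frac1n\Big)=\Phi_tw_t\Big(\frac{L^{-3r}}4+\frac{L^{-\ell}}2+2C_1\delta^2+\frac{C_1}n\Big).$$

Since $\ell\le3r$, this is at most $\Phi_tw_tL^{-\ell}$ for large $n$, uniformly in $t,U,W$. The induction is complete. ∎

### Part 4. Proof of Theorem 2

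Attainment follows from Theorem 1(b), because $\kappa^{-1}\int_0^\kappa\log(1-x)\,dx=\log\psi(\kappa)$ and $0\le\det(X^\top X/n)\le1$.

For the upper bound, we interpolate between the sampled columns and their second moments. The comparison quantity is suggested by deterministic equivalents for log-determinants (Hachem, Loubaton, and Najim 2007).

List the terms as $T_1,\ldots,T_m$. Put $z_i=x_{T_i}/\sqrt n$, $\Sigma_i=Ez_iz_i^\top$, and $\Gamma=X^\top X/n$. Each $\Sigma_i$ has trace 1 and depends only on $|T_i|$. Let $\Sigma$ be the sum of the at most $r+1$ distinct values. Let $D$ be the maximum degree, and put $\xi=\sqrt{Dn}$ and $u=1/(1-\kappa)$. Fix $\lambda>0$ and define

$$S_i=I+\xi\Sigma+\lambda^{-1}\sum_{j\le i}z_jz_j^\top+u\sum_{j>i}\Sigma_j,\qquad S_i'=S_i-\lambda^{-1}z_iz_i^\top=S_{i-1}-u\Sigma_i.$$

Put $g_i=E\operatorname{tr}(S_{i-1}^{-1}\Sigma_i)\le1$. We first show that, uniformly in $i$,

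$$E\,z_i^\top(S_i')^{-1}z_i\le g_i+o(1). \tag{18}$$

Obtain $S_i''\preceq S_i'$ by deleting the summands $\lambda^{-1}z_jz_j^\top$ with $T_j\cap T_i\ne\emptyset$. There are at most $rD$ of them. Given the assignments outside $T_i$, the assignment of $T_i$ has density at most $(1-k/p)^{-r}$ with respect to its marginal law. Hence

$$E\,z_i^\top(S_i')^{-1}z_i\le(1-k/p)^{-r}E\operatorname{tr}\{(S_i'')^{-1}\Sigma_i\}.$$

The matrix $(S_i'')^{-1}-(S_i')^{-1}$ has rank at most $rD$, and $S_i''\succeq\xi\Sigma_i$. Replacing $S_i''$ by $S_i'$ therefore changes the trace by at most $rD/\xi=o(1)$. Finally, $S_{i-1}\preceq(1+u/\xi)S_i'$. This proves (18).

By concavity, $E\log\det S_{i-1}-E\log\det S_i'\ge ug_i$. On the other hand,

$$\log\det S_i-\log\det S_i'=\log\{1+\lambda^{-1}z_i^\top(S_i')^{-1}z_i\},$$

and $\log(1+x/\lambda)\le ux+u\lambda-1-\log(u\lambda)$ for $x\ge0$. With (18), this gives

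$$E\log\det S_i-E\log\det S_{i-1}\le u\lambda-1-\log(u\lambda)+o(1).$$

The arithmetic–geometric mean inequality gives $\log\det S_0\le n\log(1+u\kappa+o(1))$, and $1+u\kappa=u$. Also $\det S_m\ge\det(I+\Gamma/\lambda)$. Summing over $i$, we find that $f=m^{-1}\log\det(\lambda I+\Gamma)$ satisfies

$$Ef\le(\kappa^{-1}-1)\log u-1+u\lambda+o(1)=\log\psi(\kappa)+u\lambda+o(1).$$

It remains to show that $f$ concentrates. Every Schur complement of $\lambda I+\Gamma$ has eigenvalues at least $\lambda$ and diagonal entries at most $1+\lambda$. Thus $\log\lambda\le f\le\log(1+\lambda)$, and changing the column of factor $j$ changes $f$ by at most $m^{-1}\deg(j)\log(1+1/\lambda)$.

Reveal the factors in decreasing order of degree. Two values of $a_j$ can be coupled by a transposition that changes at most one later assignment. The $j$th martingale difference is therefore at most twice the preceding bound. Since $\sum_j\deg(j)^2\le rDm$, we have $\operatorname{var}f\to0$. Hence

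$$\mathrm{IC}\le Ee^f\le\psi(\kappa)e^{u\lambda}+o(1).$$

Letting $\lambda\downarrow0$ completes the proof. ∎

### Part 5. Proof of Theorem 3

Take $\eta$ from Theorem 1 with $r=2$, $c=1/4$, and $\nu=1$. Condition (C1) follows from (2), and (C2) from $k\le\sqrt{2n}$. The random signs only change the signs of columns of $X$, so the conclusions of Theorem 1 are unaffected.

By orthogonality,

$$x_j^\top y/n=\beta_j+\xi_j+x_j^\top\epsilon/n,$$

where $\xi_j$ is the bias from the interactions. Interactions containing $j$ do not contribute, because the columns are balanced. Given the assignment and the sign of factor $j$, $\xi_j$ is a multilinear quadratic form in the other signs. By (2), its $L^2$-norm is at most $6\|\alpha\|_2/\sqrt n$.

Bonami's inequality states that $\|\xi\|_{L^s}\le(s-1)\|\xi\|_{L^2}$ for such forms and $s\ge2$ (O'Donnell 2014, Theorem 9.21). Taking $s=2\log n$ and applying Markov's inequality gives

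$$P\big(|\xi_j|>33\|\alpha\|_2\log n/\sqrt n\big)\le n^{-2}.$$

The noise term exceeds $2\sigma\sqrt{\log n/n}$ in absolute value with probability at most $n^{-2}$. Screening thus retains exactly the active factors, except with probability $2/n$.

Next, consider the least squares fit of the full two-factor model on the true active set, which is nonrandom. By Theorem 1, except with probability $1/n$, this fit is unique and each interaction estimate has conditional variance at most $2\sigma^2/(n-m)$. A Gaussian union bound shows that all their errors are at most $\lambda_\alpha$, except with further probability $1/n$. When screening is correct, this is the fit used in the projection step. This proves (a).

Finally, apply Theorem 1(c) to the true model, which is hereditary and has $m_0$ terms. Given a design in which it is estimable, its least squares estimate of $\theta$ is Gaussian and unbiased. The covariance matrix, multiplied by $(n-m_0)/\sigma^2$, tends to $I$ in probability. Together with (a), this proves (b). ∎
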